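\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{fullpage}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Limits of Alternation and Smoothing for Finding Linear Arrow-Debreu Market Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The equilibria of a linear Fisher market minimize a smooth convex function of the agents' spending. For linear Arrow-Debreu markets, Chen, Lu and Lu proposed alternating between the two blocks of variables in the convex program of Devanur, Garg and V\'egh. They identified the constraints that couple the blocks as an obstacle to standard block methods, and asked for a better convergence rate.
We show that their algorithm need not converge to an equilibrium, even with two agents and with any choice of learning rates.
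We then show that the obstacle persists in a whole class of programs. Consider objectives in the spending variables that are sums of convex terms, each depending on the utilities of only one agent. For given endowments, a differentiable objective of this kind whose minimizers are exactly the equilibria exists on every compact range of positive utilities if and only if the market is a Fisher market or has at most two goods. In all other cases, on a wide enough range of utilities, such an objective needs smoothness constant $\Omega(1/\eps)$ to approximate any fixed measure of disequilibrium within $\eps$. This bound is attained when the measure is the objective of Devanur, Garg and V\'egh.
\end{abstract}

\section{Introduction}
Prices play two roles in an exchange market. They determine which goods an agent wants, and they determine how much she can spend. In a Fisher market the budgets are fixed and only the first role remains. This paper studies what the second role costs when one looks for an equilibrium by descending a convex function.

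A linear Arrow-Debreu market has $n\ge2$ agents and $m$ divisible goods, with one unit of each good. Agent $i$ owns the amount $w_{ij}$ of good $j$ and receives utility $u_{ij}$ per unit of it. We write $b_{ij}$ for the money that she spends on good $j$, and $p_j$ for the price of that good. An \emph{equilibrium} has two properties:
\begin{itemize}
\item \emph{Balance}: each price equals the money spent on the good, and each agent spends the value of her endowment.
\item \emph{Optimality}: each agent $i$ buys only goods that maximize $u_{ij}/p_j$.
\end{itemize}
The market is \emph{bijective} if the endowment matrix $W=(w_{ij})$ is the identity. Every market can be reduced to a bijective one \cite{jain}. Devanur, Garg and V\'egh \cite{dgv} showed that the equilibria of a bijective market, scaled so that all prices are at least $1$, are the optimal solutions of the following program, and that they have value $0$:
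\begin{equation}\label{eq:dgv}
\begin{aligned}
\min\quad&\Phi(b,\beta)=\sum_j p_j\log\frac{p_j}{\beta_j}-\sum_{i,j}b_{ij}\log u_{ij}\\
\text{s.t.}\quad&\textstyle\sum_i b_{ij}=p_j\ \ \forall j,\qquad \sum_j b_{ij}=p_i\ \ \forall i,\\
&u_{ij}\beta_i\le p_j\ \ \forall i,j,\qquad p\ge1,\qquad b,\beta\ge0 .
\end{aligned}
\end{equation}
Chen, Lu and Lu \cite{cll} proposed solving (\ref{eq:dgv}) by alternating a projected gradient step in $b$ with exact minimization in $\beta$. Their Theorem~2 states an error of $O(t^{-1/5})$ after $t$ iterations with a learning rate of order $t^{-2/5}$. They point out that the $O(1/t)$ analysis of block methods in \cite{bt} does not apply, because the constraints $u_{ij}\beta_i\le p_j$ involve both blocks. They ask for a better rate, and suggest letting every agent run mirror descent on her own spending.

\subsubsection{The Benchmark of Fisher Markets.}
When the budgets are fixed, the equilibria are the minimizers of Shmyrev's objective \cite{shmyrev,bdx},
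\begin{equation}\label{eq:shmyrev}
\sum_j p_j\log p_j-\sum_{i,j}b_{ij}\log u_{ij},
\end{equation}
over the balanced spending matrices. This feasible set does not depend on the utilities. The objective is differentiable, and it is a sum of convex terms, none of which involves the utilities of two different agents. Birnbaum, Devanur and Xiao \cite{bdx} used it to obtain distributed dynamics with error $O(1/t)$.

Eliminating $\beta$ from (\ref{eq:dgv}) gives an objective with all of these properties except differentiability, since the coupling constraints turn into kinks. It is therefore natural to look for a different program that has all of them.

\subsection{Our Results: Limits of Alternation and Smoothing}
We first show that the alternating algorithm has no convergence rate.

\begin{enumerate}
\item \emph{Non-convergence} (Theorem~\ref{thm:stall}). There is a market with two agents, each of whom prefers the other's good, in which the following holds for all learning rates. If the prices are not equilibrium prices when $\beta$ is first updated, then $\beta$ never changes again and $\Phi$ stays bounded away from $0$. Thus Theorem~2 of \cite{cll} is false as stated. Replacing the gradient step by an entropic mirror step does not help.
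\end{enumerate}

Our main results concern the choice of the program. Call an objective \emph{agentwise} if it has the form $\sum_i f_i(u_i;b)$, where $f_i(u_i;\cdot)$ is a convex function of the whole spending matrix that may depend in any way on the utilities $u_i$ of agent $i$. Prices are normalized to sum to $1$, and utilities lie in an interval $[1,R]$. The negative results below require $R$ to be large enough in terms of $W$. For bijective markets every $R>1$ suffices.

\begin{enumerate}
\setcounter{enumi}{1}
\item \emph{A dichotomy} (Theorem~\ref{thm:dichotomy}). A differentiable agentwise objective whose minimizers are exactly the equilibria exists for every $R$ if and only if $W$ describes a Fisher market or $m\le2$. In the remaining cases, private auxiliary variables do not help as long as their domains are independent of $b$ (Corollary~\ref{cor:blocks}). In this sense the coupling in (\ref{eq:dgv}) cannot be removed when $n\ge3$.
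\item \emph{A tight cost of smoothing} (Theorem~\ref{thm:smoothing}). In those remaining cases, fix any nonnegative function that vanishes exactly at the equilibria. An $L$-smooth agentwise objective that approximates it within $\eps$ has $L=\Omega(1/\eps)$. For the objective of (\ref{eq:dgv}), $L=O(1/\eps)$ suffices. Consequently the usual error bound $\eps+L/t$ for gradient descent on such a surrogate is $\Omega(t^{-1/2})$, whereas it is $O(1/t)$ for Fisher markets.
\item \emph{Selecting some of the equilibria does not help} (Theorem~\ref{thm:sound}). For bijective markets with $n\ge4$, every differentiable agentwise objective that is jointly continuous in utilities and spending has, for some utilities, a minimizer that is not an equilibrium.
\end{enumerate}

Results 2--4 restrict convex formulations. They are not lower bounds on the running time of arbitrary algorithms.

The argument starts from a market in which all agents have the same utility vector $p$. Every balanced spending matrix with prices $p$ is then an equilibrium, so each convex term is affine on that set. If the term is differentiable, its gradient is constant there and depends only on $p$. We show that the same gradient appears whenever the agent buys optimally at prices $p$, whatever her utilities are. Integrating it around a loop along which her income changes forces the marginal cost of moving her money between goods to be independent of the prices. This is the only step that fails for Fisher markets. Convexity then produces a minimizer at which she buys a wrong good.

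\subsection{Related Work}
\subsubsection{Convex programs for market equilibria.}
Program (\ref{eq:shmyrev}) and its extensions underlie much of the work on first-order methods for Fisher markets \cite{bdx,cct,gk}, and recently for public goods \cite{tz}. For linear exchange markets, the program of Nenakov and Primak and of Jain \cite{np,jain} is convex in the allocations and the logarithms of the prices, and has nonlinear constraints. Our results do not apply to those variables. Program (\ref{eq:dgv}) brought the problem to spending variables and linear constraints. We know of no earlier result that excludes a differentiable program in these variables. The special position of fixed income shares is familiar from demand aggregation \cite{eisenberg,chipman}. That theory asks whether aggregate demand comes from a single utility function, while our objectives only need to have the right minimizers.

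\subsubsection{Dynamics for exchange markets.}
Br\^anzei, Devanur and Rabani \cite{bdr} proved that a lazy form of proportional response converges in linear exchange markets. Their Lyapunov function is defined in terms of an equilibrium. They remark that the mirror-descent interpretation from Fisher markets does not seem to extend to (\ref{eq:dgv}) \cite[Section~1.3]{bdr}. Theorem~\ref{thm:dichotomy} gives a formal obstruction, for all differentiable agentwise objectives on the balanced spending matrices.

\subsubsection{Block methods and smoothing.}
It is well known that block descent can stall when the nonsmooth part of a problem is not separable \cite{tseng}. Theorem~\ref{thm:stall} is an instance of this. Our upper bound is the standard smoothing of Moreau \cite{moreau}; see also \cite{nesterov}. Lower bounds for smoothing a given convex function are also known \cite{sg}, and for the objective of (\ref{eq:dgv}) alone, $L=\Omega(1/\eps)$ follows at once from its kinks. In Theorem~\ref{thm:smoothing} the function being approximated is arbitrary and may itself be smooth and convex.

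\subsubsection{Mechanism design.}
Two ideas in our proof come from this area. The utility profiles for which a given $b$ is an equilibrium form a product set, a fact used in bounds on message spaces \cite{mr}. Integration around closed paths is the usual test for implementability \cite{rochet}.

\section{Preliminaries}\label{sec:prelim}
Logarithms are natural and norms are Euclidean. The matrix $W$ is nonnegative, its columns sum to $1$, and it has no zero row. The income of agent $i$ is $B_i(p)=\sum_j w_{ij}p_j$. We call $W$ \emph{proportional} if each of its rows is constant. This holds exactly when all incomes are constant on the simplex $\sum_jp_j=1$, so proportional endowments describe the Fisher markets.

Fix $R>1$ and let $u\in[1,R]^{n\times m}$. Writing $p_j=\sum_ib_{ij}$, we work on the polytope
\[
\cS=\Big\{b\ge0:\ \sum_jb_{ij}=B_i(p)\ \ \forall i,\quad \sum_jp_j=1,\quad p_j\le Rp_k\ \ \forall j,k\Big\}.
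\]
All prices on $\cS$ are at least $1/(mR)$. A good is \emph{best} for agent $i$ if it maximizes $u_{ij}/p_j$, and $b\in\cS$ is an equilibrium if all agents buy only best goods. An equilibrium exists because the utilities are positive \cite{gale}. The constraints $p_j\le Rp_k$ exclude no equilibrium, since a buyer $i$ of good $j$ has $u_{ij}/p_j\ge u_{ik}/p_k$.

\subsection{Agentwise Objectives}
\begin{definition}
An \emph{agentwise objective} for $(W,R)$ consists of a convex function $f_i(v;\cdot):\cS\to\mathbb{R}$ for every agent $i$ and every $v\in[1,R]^m$. We write
\[
F_u(b)=\sum_if_i(u_i;b),\qquad F_u^*=\inf_{b\in\cS}F_u(b).
\]
The objective is
\begin{itemize}
\item \emph{differentiable} if the restriction of every term to every segment in $\cS$ is differentiable at the interior points of the segment;
\item \emph{$L$-smooth} if every term $f$ satisfies $f(b+d)+f(b-d)-2f(b)\le L\|d\|^2$ whenever $b\pm d\in\cS$;
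\item \emph{exact} if, for every $u$, the minimizers of $F_u$ are exactly the equilibria.
\end{itemize}
It has \emph{bias at most $\eps$} if $F_u(b)\le F_u^*+\eps$ for every $u$ and every equilibrium $b$ of $u$.
\end{definition}

Terms with $L$-Lipschitz gradients are $L$-smooth, and $L$-smooth objectives are differentiable. No regularity in the utilities is assumed. A convex term that is independent of the utilities can be added to any $f_i$, so (\ref{eq:shmyrev}) is agentwise.

Setting $\beta_i=\min_kp_k/u_{ik}$ in (\ref{eq:dgv}) gives the function
\begin{equation}\label{eq:gap}
\Phi_u(b)=\sum_{i,j}b_{ij}\log\frac{p_j}{u_{ij}\beta_i}.
\end{equation}
For every $W$, this function is nonnegative and vanishes exactly at the equilibria. On $\cS$ it is the sum of the terms
\[
\Phi_i(u_i;b)=\max_k\sum_jw_{ij}p_j\log\frac{u_{ik}p_j}{p_k}-\sum_jb_{ij}\log u_{ij},
\]
which are convex because $x\log(x/y)$ is jointly convex. So an exact agentwise objective always exists if differentiability is not required.

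The other two requirements are also easy to meet separately. The squared distance to the set of equilibria is smooth and convex, but it is defined using all the utilities together. The function $\sum_{i,j,k}b_{ij}\max\{0,u_{ik}p_j-u_{ij}p_k\}^2$ is smooth, splits by agents and has the right minimizers, but its terms need not be convex.

\section{Non-Convergence of the Alternating Algorithm}\label{sec:algo}
In this section we use the normalization $p\ge1$ of (\ref{eq:dgv}). Let $\cK_t$ be the set of $b$ for which $(b,\beta^t)$ is feasible.\footnote{The displayed formula for this set in \cite{cll} does not repeat the balance equations. They are part of program (\ref{eq:dgv}), and we retain them.} An iteration of the algorithm of \cite{cll} with learning rate $\eta_t>0$ has two steps:
\begin{enumerate}
\item $b^{t+1}$ is the projection of $b^t-\eta_t\nabla_b\Phi(b^t,\beta^t)$ onto $\cK_t$.
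\item $\beta^{t+1}_i=\min_jp^{t+1}_j/u_{ij}$ for every $i$.
\end{enumerate}
Consider the bijective market with
\[
u_{11}=u_{22}=2,\qquad u_{12}=u_{21}=3 .
\]
Its equilibrium prices are those with $p_1=p_2$. Indeed, if $p_1>p_2$, then agent $1$ must buy some of good $1$, although she strictly prefers good $2$.

\begin{theorem}\label{thm:stall}
In this market, let $(b^0,\beta^0)$ be feasible, with $p^0_1>p^0_2$ and $\beta^0_i=\min_jp^0_j/u_{ij}$. Put $\rho=\min\{p^0_1/p^0_2,\,3/2\}$. For all learning rates and all $t$,
\[
\beta^t=\beta^0,\qquad p^t_1/p^t_2\ge\rho,\qquad \Phi(b^t,\beta^t)\ge(\rho-1)\log\tfrac32>0 .
\]
\end{theorem}
\begin{proof}
We first show that Step 1 never raises a price. Let $(b,\beta)$ be feasible. Balance gives $b_{12}=b_{21}$, and we call this value $z$. The feasible set for Step 1 is defined by $b_{11},b_{22},z\ge0$ and by lower bounds on $p_1=b_{11}+z$ and $p_2=b_{22}+z$. The gradient has entries $g_{ij}=1+\log(p_j/(u_{ij}\beta_j))$. Feasibility gives $p_j\ge2\beta_j$. Hence $g_{11},g_{22}\ge1$, and
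\[
g_{12}+g_{21}-g_{11}=1+\log\frac{p_2}{3\beta_2}+\log\frac23\ \ge\ 1+\log\frac49\ >\ 0 .
\]
The new point $b'$ minimizes $\langle g,b'\rangle+\|b'-b\|^2/(2\eta)$ over the feasible set. Suppose that $p'_2>p_2$, and modify $b'$ slightly as follows.
\begin{itemize}
\item If $b'_{22}>b_{22}$, decrease $b'_{22}$.
\item Otherwise $z'>z$. If also $p'_1>p_1$, decrease $z'$.
\item Otherwise $z'>z$ and $b'_{11}<b_{11}$. Decrease $z'$ and increase $b'_{11}$ by the same amount.
\end{itemize}
In each case the point stays feasible, the linear term strictly decreases, and every changed coordinate moves toward $b$. This is a contradiction. So $p'_2\le p_2$, and by symmetry $p'_1\le p_1$.

Since prices do not rise, Step 2 gives $\beta^{t+1}\le\beta^t$. Since $b^{t+1}\in\cK_t$, it also gives $\beta^{t+1}\ge\beta^t$. Therefore $\beta^t=\beta^0=(p^0_2/3,\ \rho p^0_2/3)$. The constraints $p^t_2\ge3\beta_1^0$ and $p^t_1\ge3\beta_2^0$ now give $p^t_2=p^0_2$ and $p^t_1\ge\rho p^0_2$. Thus $b^t_{11}\ge p^t_1-p^t_2\ge\rho-1$, and the coefficient of $b^t_{11}$ in (\ref{eq:gap}) is at least $\log\frac32$.\qed
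\end{proof}

The proof uses only that the distance term does not increase when a coordinate moves toward $b$. It therefore also covers mirror steps for any Bregman divergence that is a sum over coordinates, including the KL-divergence. Capping the prices above their initial values, to obtain the bounded diameter assumed in \cite{cll}, does not change the iterates.

The analysis in \cite{cll} guarantees progress as long as $b^t$ is far from optimal \emph{within $\cK_t$}. This condition can fail away from equilibrium. For example, $b_{11}=\frac12$, $z=1$, $b_{22}=0$, $\beta=(\frac13,\frac12)$ is optimal in each block separately, and it has $\Phi=\log\frac32$.

\section{Smooth Objectives}\label{sec:smooth}
Our negative results on convex programs come from the following bound.

\begin{theorem}\label{thm:main}
Let $m\ge3$ and let $W$ be non-proportional. There is $R_0(W)$, equal to $1$ for bijective markets, such that for every $R>R_0(W)$ there are utilities $u^*\in[1,R]^{n\times m}$, a point $b^*\in\cS$ that is not an equilibrium of $u^*$, and a constant $C$ with the following properties.
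\begin{enumerate}
\item[(a)] Every $L$-smooth agentwise objective with bias at most $\eps$ satisfies
\[
F_{u^*}(b^*)-F^*_{u^*}\le C\big(\sqrt{L\eps}+\eps\big).
\]
\item[(b)] Every differentiable agentwise objective with bias $0$ satisfies $F_{u^*}(b^*)=F^*_{u^*}$.
\end{enumerate}
\end{theorem}

We prove both parts together. Put $\zeta=\sqrt{L\eps}+\eps$ in case (a), and $\zeta=\eps=0$ in case (b). We write $A\approx A'$ for $|A-A'|=O(\zeta)$. All constants and neighborhoods in the proof depend only on $W$ and $R$, and not on the objective.

\subsection{Reduction to Two Parties and Three Goods}\label{sec:reduction}
We single out an agent $a$, a partition of the goods into nonempty groups $G_1,G_2,G_3$, and a positive price vector $\pi$ with sum $1$. Define
\[
q_k=\sum_{j\in G_k}\pi_j,\qquad \omega_k=\frac1{q_k}\sum_{j\in G_k}w_{aj}\pi_j,\qquad B(p)=\omega_1p_1+\omega_2p_2+\omega_3p_3\quad(p\in\mathbb{R}^3).
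\]
Thus $\omega_k$ is the share of group $k$ that agent $a$ owns. The following lemma is proved in Appendix~\ref{app:choice}.

\begin{lemma}\label{lem:choice}
These choices can be made so that
\begin{enumerate}
\item[(i)] $B(q)<\min\{q_1,q_2\}$;
\item[(ii)] $B(q)>q_3$ or $\omega=(0,0,1)$;
\item[(iii)] $B(q)\ne\omega_3$.
\end{enumerate}
For bijective markets $\pi$ can be taken arbitrarily close to uniform, with $B(q)>q_3$ if $n\ge4$.
\end{lemma}

We require $R>\max_j\pi_j/\min_j\pi_j$, which determines $R_0(W)$. Fix $\lambda$ with $\lambda\pi\in(1,R)^m$. For a triple $v$, define $\hat v\in\mathbb{R}^m$ by $\hat v_j=v_k\pi_j/q_k$ for $j\in G_k$. Until the end of Section~\ref{sec:transfer}, prices and utilities are triples with sum $1$.

Let $Q$ be a small compact convex neighborhood of $q$ in the simplex, such that all $p\in Q$ satisfy
\begin{equation}\label{eq:Q}
0<p_3\le B(p)<\min\{p_1,p_2\},\qquad \lambda\hat p\in(1,R)^m .
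\end{equation}
If $B(q)>q_3$, we also require $B(p)>p_3$ on $Q$. A \emph{state} is an element of the convex set
\[
X=\{(p,x):\ p\in Q,\ \ 0\le x\le p,\ \ x_1+x_2+x_3=B(p)\}.
\]

Each state defines a spending matrix. Agent $a$ spends $x_k$ on group $k$. An agent $h\ne a$ spends $\mu_h(p_k-x_k)$ on group $k$, where $\mu_h=B_h(\pi)/(1-B(q))$, and she adds the correction $B_h(\hat p)-\mu_h(1-B(p))$ to her spending on group $1$. Money spent on a group is divided among its goods in proportion to $\pi$.

The $\mu_h$ sum to $1$ and the corrections sum to $0$. Hence the prices are $\hat p$, and every agent spends her income. The corrections vanish at $p=q$, while $p_1-x_1\ge p_1-B(p)$ is bounded away from $0$. So, for small $Q$, every $h\ne a$ spends a positive amount on group $1$. We have obtained an affine map from $X$ into $\cS$.

For $v,v'\in Q$, let \emph{market $(v,v')$} give utilities $\lambda\hat v$ to agent $a$ and $\lambda\hat v'$ to all the others, whom we call \emph{the rest}. On $X$, the objective of this market is
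\[
f(v;y)+g(v';y),
\]
where $f$ is the term of agent $a$ and $g$ is the sum of the other terms. Both functions are convex and differentiable, and in case (a) they are $O(L)$-smooth.

A state $y=(p,x)$ is \emph{optimal for $a$ under $v$} if $x$ is supported on the groups that maximize $v_k/p_k$. It is \emph{optimal for the rest under $v'$} if $p-x$ is supported on the groups that maximize $v'_k/p_k$. It gives an equilibrium of market $(v,v')$ exactly when both conditions hold. In particular, every state with prices $p$ is optimal for both parties under $p$.

Next we fix a smaller compact convex neighborhood $Q'$ of $q$, contained in the interior of $Q$, with the following property.
\begin{quote}
($*$) For every $p\in Q'$ and every nonempty $J\subseteq\{1,2,3\}$, there is $v\in Q$ under which the groups in $J$ are best at every $p'\in Q'$ whose restriction to $J$ is proportional to that of $p$.
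\end{quote}
To obtain $v$, multiply the coordinates of $p$ outside $J$ by $1-\nu$ and normalize. For a small fixed $\nu>0$, this gives a point of $Q$ for all $p$ near $q$. Property ($*$) then holds once $Q'$ is small enough in terms of $\nu$.

For $p\in Q'$, let $y_p$ be the state with prices $p$, $x_3=p_3/2$ and $x_1=x_2$. By (\ref{eq:Q}), these states are bounded away from the relative boundary of $X$. Call a direction $d$ \emph{free at $y$} if $\|d\|\le4$ and $y\pm t_0d\in X$. We fix $t_0>0$ so small that, for all $p\in Q'$, every direction of norm at most $4$ parallel to $X$ is free at $y_p$, and $p\pm t_0\delta\in Q$ whenever $\delta$ is a difference of two points of the simplex.

The directional derivative $d\mapsto D_df(p;y_p)$, taken in the state with the utilities held at $p$, is sublinear by convexity and odd by differentiability. It is therefore linear, and we denote it by $\Gamma_p$.

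\subsection{The Lower Bound}\label{sec:lower}
The next lemma says that $\Gamma_p$ governs the term of either party whenever that party buys optimally, regardless of its utilities. We defer its proof to Section~\ref{sec:transfer}.

\begin{lemma}\label{lem:transfer}
Let $p\in Q'$ and $v\in Q$. Let $y,y'$ be states with prices $p$, and let $d$ be free at $y$. If $y$ and $y'$ are optimal for $a$ under $v$, then
\[
f(v;y')-f(v;y)\approx\Gamma_p(y'-y),\qquad D_df(v;y)\approx\Gamma_p(d).
\]
If instead they are optimal for the rest under $v$, the same holds with $g$ and $-\Gamma_p$ in place of $f$ and $\Gamma_p$.
\end{lemma}

Let $e_1,e_2,e_3$ be the unit vectors. Fix $\tau>0$ with $2\tau<p_3$ on $Q$. For $j\in\{1,2\}$, $k\ne j$, $p\in Q$ and $0\le t\le2\tau$, put
\[
Y_{jk}(p,t)=\big(p,\ (B(p)-t)e_j+te_k\big),\qquad Y_j(p)=\big(p,\ B(p)e_j\big)=Y_{jk}(p,0).
\]
These are states by (\ref{eq:Q}). When $p$ moves in direction $\delta$, the state $Y_{jk}(p,t)$ moves in direction
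\[
d_j(\delta)=(\delta,\ B(\delta)e_j),
\]
which does not depend on $t$. This direction is free if $p\in Q'$ and $\delta$ is a difference of two points of the simplex. Finally, let
\[
c_{jk}(p)=\Gamma_p(0,\ e_k-e_j)
\]
be the marginal cost of moving the money of agent $a$ from group $j$ to group $k$. By linearity, $c_{13}=c_{12}+c_{23}$.

\begin{lemma}\label{lem:ratio}
If $j<k$ and $p,p'\in Q'$ satisfy $p_j/p_k=p'_j/p'_k$, then $c_{jk}(p)\approx c_{jk}(p')$.
\end{lemma}
\begin{proof}
By ($*$), there is a single $v$ under which groups $j$ and $k$ are best at every point $r$ of the segment from $p$ to $p'$. Let
\[
\varphi(r)=f(v;Y_{jk}(r,\tau))-f(v;Y_{jk}(r,0)).
\]
Lemma~\ref{lem:transfer} gives $\varphi(r)\approx\tau c_{jk}(r)$. It also shows that each of the two values of $f$ has derivative $\approx\Gamma_r(d_j(p'-p))$ along the segment. So the derivative of $\varphi$ is $\approx0$, and $\varphi(p)\approx\varphi(p')$ by the mean value theorem.\qed
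\end{proof}

For Shmyrev's objective one has $c_{jk}(p)=\log(p_j/p_k)$ up to a constant, in agreement with Lemma~\ref{lem:ratio}. We now use that the income of agent $a$ depends on the prices.

\begin{lemma}\label{lem:constant}
There is a neighborhood $Q''\subseteq Q'$ of $q$ on which $c_{13}(p)\approx c_{13}(q)$.
\end{lemma}
\begin{proof}
At $q$, the direction $e_3-q$ preserves $p_1/p_2$ and changes $B$ at the rate $\omega_3-B(q)$, which is nonzero by (iii). Hence $(p_1/p_2,\,B(p))$ is a system of coordinates near $q$. Its coordinate curves are straight lines. Let $N\subseteq Q'$ be a neighborhood of $q$ that is a closed rectangle in these coordinates, and let $\Delta>0$ be its height in the coordinate $B$.

By ($*$), for $j=1,2$ there is $v^j$ under which group $j$ is best throughout $Q'$. Define
\[
\chi(p)=f(v^2;Y_2(p))-f(v^1;Y_1(p)).
\]
By Lemma~\ref{lem:transfer},
\[
D_\delta\chi(p)\approx\Gamma_p\big(d_2(\delta)-d_1(\delta)\big)=B(\delta)\,c_{12}(p).
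\]
So $\chi$ changes by $\approx0$ along any segment in the bottom or the top of $N$, where $B$ is constant. By Lemma~\ref{lem:ratio}, it changes by $\approx\Delta\,c_{12}(p)$ from bottom to top along the coordinate line through $p\in N$. Follow the closed path formed by the bottom, the top, and the lines through $p$ and $q$. The total change of $\chi$ is zero, so $c_{12}(p)\approx c_{12}(q)$ on $N$.

For $p$ near $q$, define $p'$ by $p'_1/p'_3=p_1/p_3$ and $p'_2/p'_3=q_2/q_3$. Let $Q''\subseteq Q'$ be a neighborhood of $q$ on which $p'\in N$. Using Lemma~\ref{lem:ratio} twice, we obtain
\[
c_{13}(p)\approx c_{13}(p')=c_{12}(p')+c_{23}(p')\approx c_{12}(q)+c_{23}(q)=c_{13}(q).
\]
\qed
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}.}
Let $\delta=e_3-q$ and $p(s)=q+s\delta$. Fix $\sigma>0$ such that $p(s)\in Q''$ for $0\le s\le2\sigma$. Under the utilities $q$, groups $1$ and $2$ are best at all these prices, and group $3$ is best only at $s=0$.

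In the state $Y_1(p)$, agent $a$ buys none of group $3$. By (\ref{eq:Q}),
\[
Z(p)=\big(p,\ (B(p)-p_3)e_1+p_3e_3\big)
\]
is also a state for every $p\in Q$, and in it the rest buy none of group $3$. Consider the convex functions
\[
\psi(s)=f\big(q;Y_1(p(s))\big),\qquad \xi(s)=g\big(q;Z(p(s))\big).
\]
The state $Z(p(s))$ moves in the free direction $d_1(\delta)+\delta_3(0,e_3-e_1)$. Lemmas~\ref{lem:transfer} and~\ref{lem:constant} give
\[
\psi'(s)+\xi'(s)\approx-\delta_3\,c_{13}(p(s))\approx-\delta_3\,c_{13}(q)\qquad(0\le s\le2\sigma).
\]
Both derivatives are nondecreasing, and their sum is constant up to $O(\zeta)$. Hence $\psi'(2\sigma)\approx\psi'(0)$, which implies
\begin{equation}\label{eq:affine}
\tfrac12\psi(0)+\tfrac12\psi(2\sigma)\approx\psi(\sigma).
\end{equation}

Let $u^*$ be the market $(q,p(\sigma))$. The state $y^\circ=Y_1(p(\sigma))$ is an equilibrium of it. The state $y^*=Y_{13}(p(\sigma),\tau)$ is not, because agent $a$ spends $\tau$ on group $3$. Let $b^*$ be the spending matrix of $y^*$.

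The state $y^*$ is the midpoint of $Y_{13}(q,2\tau)$ and $Y_1(p(2\sigma))$. By Lemma~\ref{lem:transfer}, $f(q;Y_{13}(q,2\tau))\approx\psi(0)+2\tau c_{13}(q)$. Convexity and (\ref{eq:affine}) therefore give
\[
f(q;y^*)\le f(q;y^\circ)+\tau c_{13}(q)+O(\zeta).
\]
Both $y^*$ and $y^\circ$ are optimal for the rest under $p(\sigma)$. By Lemmas~\ref{lem:transfer} and~\ref{lem:constant},
\[
g(p(\sigma);y^*)\approx g(p(\sigma);y^\circ)-\tau c_{13}(q).
\]
Adding these relations shows that the objective at $y^*$ exceeds its value at $y^\circ$ by at most $O(\zeta)$. The value at $y^\circ$ is at most $F^*_{u^*}+\eps$, and the theorem follows.\qed

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{sec:transfer}
We use the fact that a smooth function has a small derivative where it is nearly minimal.

\begin{lemma}\label{lem:flat}
Let $h$ be convex and differentiable on $X$, and $O(L)$-smooth in case (a). If $h(y)\le\inf_Xh+O(\eps)$ and $d$ is free at $y$, then $D_dh(y)\approx0$.
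\end{lemma}
\begin{proof}
If $\eps=0$, then $y$ is a minimizer and the derivative vanishes. Otherwise, for $0<t\le t_0$,
\[
-O(\eps)\le h(y+td)-h(y)\le h(y)-h(y-td)+O(Lt^2)\le tD_dh(y)+O(Lt^2).
\]
The same holds for $-d$, so $|D_dh(y)|=O(\eps/t+Lt)$. Take $t=\min\{t_0,\sqrt{\eps/L}\}$.\qed
\end{proof}

We first prove Lemma~\ref{lem:transfer} for $v=p$. Let $F=f(p;\cdot)+g(p;\cdot)$, and let $\Gamma'_p$ be the derivative of $g(p;\cdot)$ at $y_p$. Every state with prices $p$ is an equilibrium of market $(p,p)$, so $F\le\inf_XF+\eps$ at all such states. Lemma~\ref{lem:flat} at $y_p$ gives $\Gamma'_p(d)\approx-\Gamma_p(d)$ for $\|d\|\le4$.

By convexity, the functions
\[
\tilde f(y)=f(p;y)-f(p;y_p)-\Gamma_p(y-y_p),\qquad
\tilde g(y)=g(p;y)-g(p;y_p)-\Gamma'_p(y-y_p)
\]
are nonnegative on $X$. If $y$ has prices $p$, then $\bar y=y_p+t_0(y_p-y)$ is also a state with prices $p$. Hence
\[
\tilde f(y)+\tilde g(y)=F(y)-F(y_p)+D_{y_p-y}F(y_p)\le\eps+\frac{F(\bar y)-F(y_p)}{t_0}\le\eps+\frac{\eps}{t_0}.
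\]
So \emph{each} of $\tilde f$ and $\tilde g$ is $O(\eps)$ at all states with prices $p$. This gives the statements about values. Lemma~\ref{lem:flat}, applied to $\tilde f$ and $\tilde g$, gives the statements about derivatives.

Now let $y$ and $y'$ be optimal for $a$ under an arbitrary $v\in Q$. Both are equilibria of market $(v,p)$. The bound on the bias and Lemma~\ref{lem:flat} give
\[
f(v;y')-f(v;y)\approx-\big(g(p;y')-g(p;y)\big),\qquad D_df(v;y)\approx-D_dg(p;y).
\]
By the case already proved, the right-hand sides are $\approx\Gamma_p(y'-y)$ and $\approx\Gamma_p(d)$. For states that are optimal for the rest under $v$, use market $(p,v)$ in the same way.\qed

\subsection{Consequences}
The assumption $m\ge3$ cannot be dropped, as the next proposition shows. It is proved in Appendix~\ref{app:two}. We write $x_+=\max\{x,0\}$.

\begin{proposition}\label{prop:two}
Let $m=2$ and $\theta_i=u_{i1}/(u_{i1}+u_{i2})$. For every $W$ and $R$, the terms
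\[
f_i(u_i;b)=\tfrac12w_{i1}p_1^2-\tfrac12(w_{i1}-w_{i2})(\theta_i-p_1)_+^2-\theta_ib_{i1}
\]
form an exact $n$-smooth agentwise objective.
\end{proposition}

\begin{theorem}\label{thm:dichotomy}
An endowment matrix $W$ admits an exact differentiable agentwise objective for every $R>1$ if and only if $W$ is proportional or $m\le2$. For bijective markets with $n\ge3$, there is none for any $R>1$.
\end{theorem}
\begin{proof}
For proportional $W$, which includes the case $m=1$, use (\ref{eq:shmyrev}). For $m=2$, use Proposition~\ref{prop:two}. In the other cases, let $R>R_0(W)$. An exact objective has bias $0$, so by Theorem~\ref{thm:main}(b) it cannot be differentiable.\qed
\end{proof}

This rules out programs with two uncoupled blocks, of the kind to which the analysis in \cite{bt} would apply.

\begin{corollary}\label{cor:blocks}
Let $W$ and $R$ be as in Theorem~\ref{thm:main}. Consider programs
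\[
\min\ \sum_i\phi_i(u_i;b,z_i)\qquad\text{s.t.}\quad b\in\cS,\quad z_i\in\mathcal{Z}_i(u_i)\ \ \forall i,
\]
where $\mathcal{Z}_i(u_i)$ is a convex set of any dimension, $\phi_i$ is jointly convex in $(b,z_i)$ and differentiable in $b$, and the minimum over $z_i$ is attained for every $b$. Then for some $u$, the set of optimal $b$ differs from the set of equilibria.
\end{corollary}
\begin{proof}
The function $f(b)=\min_{z_i}\phi_i(u_i;b,z_i)$ is convex. If $z_i$ attains the minimum at $b$, then $f(b+td)+f(b-td)-2f(b)$ lies between $0$ and the corresponding expression for $\phi_i(u_i;\cdot,z_i)$, which is $o(t)$. So these functions form a differentiable agentwise objective, and Theorem~\ref{thm:main}(b) applies.\qed
\end{proof}

The same conclusion holds under the normalization $p\ge1$. If the optimal solutions of a program are exactly the equilibria with $p\ge1$, as in (\ref{eq:dgv}), then its restriction to $mR\cdot\cS$ is exact after rescaling.

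We turn to approximation. A \emph{measure of disequilibrium} is any family of functions $\Psi_u:\cS\to[0,\infty)$ such that $\Psi_u$ vanishes exactly at the equilibria of $u$.

\begin{theorem}\label{thm:smoothing}
Let $W$ and $R$ be as in Theorem~\ref{thm:main}, and let $\Psi$ be a measure of disequilibrium. There is $c>0$, depending on $W$, $R$ and $\Psi$, with the following property. If an $L$-smooth agentwise objective satisfies
\begin{equation}\label{eq:approx}
|F_u(b)-F_u^*-\Psi_u(b)|\le\eps\qquad\text{for all $u$ and $b$},
\end{equation}
then $L\eps\ge c$ provided that $\eps\le c$, and $\eps+L/t\ge c/\sqrt t$ for every $t\ge1$. For the measure $\Psi=\Phi$ in (\ref{eq:gap}) and every $\eps>0$, condition (\ref{eq:approx}) can be met with $L=O(1/\eps)$.
\end{theorem}
\begin{proof}
Condition (\ref{eq:approx}) implies bias at most $\eps$. By Theorem~\ref{thm:main}(a),
\[
0<\Psi_{u^*}(b^*)\le C\sqrt{L\eps}+(C+1)\eps .
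\]
This gives the first bound. The second follows because $\sqrt{L\eps}$ and $\eps$ are both at most $\sqrt t\,(\eps+L/t)$.

For the upper bound, prices and utilities lie in compact positive ranges, so the terms $\Phi_i(v;\cdot)$ have a common Lipschitz constant $M$ on $\cS$. Their Moreau envelopes
\[
f_i(v;b)=\min_{z\in\cS}\Big\{\Phi_i(v;z)+\frac L2\|b-z\|^2\Big\}
\]
are convex and $L$-smooth, and they satisfy $\Phi_i-M^2/(2L)\le f_i\le\Phi_i$. With $L=nM^2/(2\eps)$ we obtain $\Phi_u-\eps\le F_u\le\Phi_u$ and $-\eps\le F_u^*\le0$, which imply (\ref{eq:approx}).\qed
\end{proof}

An algorithm only needs every minimizer to be an equilibrium; it does not need every equilibrium to be a minimizer. Appendix~\ref{app:sound} shows that this weaker requirement also fails for continuous objectives.

\begin{theorem}\label{thm:sound}
Consider bijective markets with $n\ge4$, and let $R>1$. Suppose that the terms of a differentiable agentwise objective are continuous on $[1,R]^n\times\cS$. Then for some $u$, the function $F_u$ has a minimizer that is not an equilibrium.
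\end{theorem}

\section{Future Work}
Our proof uses that the term of agent $a$ and the sum of the other terms are each convex. We do not know whether the dichotomy survives if only the total $F_u$ is required to be convex.

Corollary~\ref{cor:blocks} allows any number of private variables, but no additional shared ones. It would be interesting to find the smallest number of shared variables that permits an exact smooth program. The first open case is a program that chooses the scale of the prices as a function of the utilities.

Finally, the constants in Theorem~\ref{thm:smoothing} depend on $W$. Determining how they behave as $W$ approaches a proportional matrix would show how much of the smoothness of Fisher markets is retained by markets close to them.

\appendix
\section{Proof of Lemma~\ref{lem:choice}}\label{app:choice}
Some agent owns different amounts of two goods. Make each of these goods a group, and put all other goods in the third group. Give the goods within each group equal prices. This determines a vector of shares $\omega^h$ for every agent $h$, and leaves $q$ free.

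The vectors $\omega^h$ sum to $(1,1,1)$, and one of them is not constant. So at least two of them are not constant. One of these two has a pair of entries with sum less than $1$. Otherwise all pair sums of both vectors would equal $1$, and both would be $(\frac12,\frac12,\frac12)$.

Let $a$ be the corresponding agent, and number the groups so that $\omega_1+\omega_2<1$. If $\omega_1+\omega_2=0$ and $\omega_3<1$, exchange groups $2$ and $3$. Now either $0<\omega_1+\omega_2<1$ or $\omega=(0,0,1)$. In both cases (i) and (ii) hold for all positive $q$ in the simplex that are close to $(\frac12,\frac12,0)$. Since $B$ is not constant on the simplex, some of these points satisfy (iii).

For a bijective market with $n=3$, take $a=3$ and $G_k=\{k\}$, with $\pi_3$ slightly below $\pi_1=\pi_2$. Then $\omega=(0,0,1)$ and $B(q)=q_3$. For $n\ge4$, take $a=1$, $G_1=\{1,4,\dots,n\}$, $G_2=\{2\}$ and $G_3=\{3\}$, with $\pi$ close to uniform and $\pi_3<\pi_1<\pi_2$. Then $\omega_3=0$ and $B(q)=\pi_1>q_3$. Conditions (i)--(iii) hold in both cases.\qed

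\section{Proof of Proposition~\ref{prop:two}}\label{app:two}
Write $s=p_1$. The part of $f_i$ that depends on $s$ is continuously differentiable. Its second derivative is $w_{i2}$ for $s<\theta_i$ and $w_{i1}$ for $s>\theta_i$. Since $s$ is a sum of $n$ entries of $b$, the term $f_i$ is convex and $n$-smooth.

Agent $i$ strictly prefers good $1$ if $s<\theta_i$, and good $2$ if $s>\theta_i$. Define
\[
E_s(b')=\sum_i\big((s-\theta_i)_+\,b'_{i1}+(\theta_i-s)_+\,b'_{i2}\big)\ge0 .
\]
Then $b$, with price $s$, is an equilibrium exactly when $E_s(b)=0$. For $b'\in\cS$ with price $s'$,
\[
\langle\nabla F_u(b),b'-b\rangle=\Big(s+\sum_i(w_{i1}-w_{i2})(\theta_i-s)_+\Big)(s'-s)-\sum_i\theta_i(b'_{i1}-b_{i1}).
\]
We have $s'-s=\sum_i(b'_{i1}-b_{i1})$. The budget equations give $(w_{i1}-w_{i2})(s'-s)=(b'_{i1}-b_{i1})+(b'_{i2}-b_{i2})$. Substituting these yields
\begin{equation}\label{eq:two}
\langle\nabla F_u(b),b'-b\rangle=E_s(b')-E_s(b).
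\end{equation}
Hence every equilibrium is a minimizer.

Conversely, let $b$ be a minimizer with price $s$, and let $b^\circ$ be an equilibrium with price $s^\circ$. By convexity and (\ref{eq:two}), $0=F_u(b)-F_u(b^\circ)\ge E_{s^\circ}(b)$. So $E_{s^\circ}(b)=0$, which settles the case $s=s^\circ$.

Suppose that $s\ne s^\circ$. The objective is constant between $b$ and $b^\circ$, so each $f_i$ is affine there. Thus $\theta_i>\min\{s,s^\circ\}$ implies $w_{i2}=0$, and $\theta_i<\max\{s,s^\circ\}$ implies $w_{i1}=0$. Since $W$ has no zero row, the agents split into owners of good $1$ only, with $\theta_i\ge\max\{s,s^\circ\}$, and owners of good $2$ only, with $\theta_i\le\min\{s,s^\circ\}$.

If $s>s^\circ$, then $E_{s^\circ}(b)=0$ forces the owners of good $1$ to spend only on good $1$. Their total income is $p_1$, so the other agents spend only on good $2$. If $s<s^\circ$, the same conclusion follows by starting with the owners of good $2$. In both cases $E_s(b)=0$.\qed

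\section{Proof of Theorem~\ref{thm:sound}}\label{app:sound}
We view the support of a spending matrix as a bipartite graph on all agents and goods. The first lemma is a standard property of linear exchange markets (cf.\ \cite{gale}), and we include a proof for completeness.

\begin{lemma}\label{lem:exchange}
Let $b$ and $b'$ be equilibria of the same market, with prices $p$ and $p'$. If $b'_{ij}>0$, then good $j$ is best for agent $i$ at prices $p$. If the support of $b'$ is connected, then $p=p'$.
\end{lemma}
\begin{proof}
Let $\beta_i=\min_jp_j/u_{ij}$, and define $\beta'_i$ likewise. Put $r_j=p'_j/p_j$ and $s_i=\beta'_i/\beta_i$. Then $b_{ij}>0$ implies $r_j\ge s_i$, and $b'_{ij}>0$ implies $r_j\le s_i$.

For $\theta>0$, let $I=\{i:s_i\ge\theta\}$ and $J=\{j:r_j\ge\theta\}$, and put $\alpha_j=\sum_{i\in I}w_{ij}-\mathbf{1}[j\in J]$. Under $b$, the agents in $I$ buy only from $J$, so $\langle\alpha,p\rangle\le0$. Under $b'$, the goods in $J$ are bought only by $I$, so $\langle\alpha,p'\rangle$ is the money that $I$ spends outside $J$. Every product $\alpha_j(p'_j-\theta p_j)$ is nonpositive. Hence $\langle\alpha,p'\rangle\le\theta\langle\alpha,p\rangle\le0$, and $I$ spends nothing outside $J$ under $b'$.

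Taking $\theta=s_i$ shows that $r_j=s_i$ whenever $b'_{ij}>0$, which gives $p_j=u_{ij}\beta_i$. If the support of $b'$ is connected, all the $r_j$ are equal, and so $p=p'$.\qed
\end{proof}

Suppose, for a contradiction, that for every $u$ all minimizers of $F_u$ are equilibria.

\begin{lemma}\label{lem:complete}
If $u\in(1,R)^{n\times n}$ has an equilibrium with connected support, then every equilibrium of $u$ minimizes $F_u$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:exchange}, all equilibria of $u$ have the same prices $p$. They form a face of the transportation polytope with row sums $B_i(p)$ and column sums $p_j$. By convexity, it suffices to treat a vertex $b$ of this face. The support of $b$ is a forest.

For large $k$, obtain $u^k$ from $u$ by multiplying $u_{ij}$ by $1-1/k$ whenever $b_{ij}=0$. Then $b$ is an equilibrium of $u^k$, and the best goods at prices $p$ are given exactly by the support of $b$. Let $b^k$ minimize $F_{u^k}$. It is an equilibrium of $u^k$, so by Lemma~\ref{lem:exchange} its support lies in that of $b$.

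By continuity, a limit point of the $b^k$ minimizes $F_u$. It is therefore an equilibrium of $u$ and has prices $p$. A matrix supported on a given forest is determined by its row and column sums, so this limit point is $b$.\qed
\end{proof}

Now run the proof of Theorem~\ref{thm:main}(b). Since $n\ge4$, we can arrange that $B(p)>p_3$ on $Q$. The applications of Lemma~\ref{lem:transfer} in Section~\ref{sec:lower}, and the final comparison with $y^\circ$, use the assumption of bias $0$ in only two kinds of markets.
\begin{itemize}
\item Markets $(v,p)$ in which some group $j\in\{1,2\}$ is best under $v$ at prices $p$. Here $Y_j(p)$ is an equilibrium. Every agent other than $a$ buys every good in it, so its support is connected.
\item Markets $(p(s),q)$ with $0\le s\le2\sigma$. Here $Z(p(s))$ is an equilibrium. The rest buy every good of groups $1$ and $2$, and agent $a$ buys every good of groups $1$ and $3$, so its support is connected.
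\end{itemize}
By Lemma~\ref{lem:complete}, all equilibria of these markets are minimizers. The proof therefore applies, and shows that $b^*$ minimizes $F_{u^*}$. Since $b^*$ is not an equilibrium of $u^*$, this is a contradiction.\qed

\end{document}
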